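# Fragile Point Sets: Removing o(d) Dimensions Can Obstruct Linear Classification of Almost All Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to hide a sensitive property in vector data is to project the data along some directions. The hope is that the other properties, most of which are unknown, survive as long as only a small fraction of the dimensions is removed. We show that in the worst case this fails completely, however the projection is chosen.

For every fixed small $\varepsilon>0$ and infinitely many $d$, we construct $O(d/\varepsilon^2)$ points in general position in $\mathbb R^d$ with at most $d^{3/2}$ linearly separable, pairwise nearly independent binary properties. Every projection that removes at least $d^{1-c\varepsilon}$ dimensions leaves all but a $d^{-c\varepsilon}$ fraction of these properties with linear classification accuracy at most $1/2+\varepsilon$. Here $c>0$ is an absolute constant. Moreover, there is one property whose accuracy cannot be lowered even to $1-2\varepsilon$ without causing this collapse. In particular, the Johnson–Lindenstrauss guarantee for linear classifiers has no margin-free version, even if a $1-o(1)$ fraction of the dimensions is kept and only a constant advantage over guessing is required. Our point sets have extremely small margins, and the result concerns linear maps and linear classifiers only.

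**Keywords:** projection, linear classification, concept erasure, dimension reduction

## 1 Introduction

A learned vector representation usually serves many tasks, each of which reads off some property of the data, often with a linear classifier. Some properties, such as gender or race, should not be readable. A popular remedy is to project the data along directions that carry the sensitive property [5, 11, 19]. Projection is considered gentle, because it leaves most dimensions intact.

Haghighatkhah, Meulemans, Speckmann, Urhausen, and Verbeek [12] gave this idea a geometric foundation. They proved that if points in general position have $k$ strictly linearly separable properties and all $2^k$ labels occur, then one projection destroys the separability of a chosen property and preserves that of the others. This leaves two gaps. First, the theorem needs a list of the properties, and its hypothesis forces $k\le d$. As its authors point out, the properties of a dataset are generally not known. Second, an inseparable property may still be predictable. On some point sets, every single projection leaves a classifier with error $O(1/d)$ [11], so more directions have to be removed. It is therefore important to know whether one can always remove a small fraction of the dimensions while keeping most linear properties reasonably predictable.

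There are good reasons to expect so. If points in the unit ball are separated with a constant margin, then a random projection to a constant number of dimensions retains high accuracy [1]; see also [2]. For standard Gaussian data no margin is needed: removing $r$ random directions costs a homogeneous halfspace only $O(\sqrt{r/d})$ in expected accuracy.

The known limitations are of other kinds. Kamath, Montasser, and Srebro [14] show that approximating the $d$ coordinate properties of the cube takes $\Omega(d)$ dimensions, even with nonlinear embeddings; see [6] for recent bounds on approximate sign rank. In that example, however, dropping $r$ coordinates harms only $r$ properties. In concept erasure, Kumar, Tan, and Sharma [16] show that particular methods damage task features that are correlated with the erased concept. Basu Roy Chowdhury et al. [4] study information-theoretic limits, and Holstege, Ravfogel, and Wouters [13] preserve the covariance with a given task label.

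In this paper we show that the expectation is false. There are point sets on which *every* projection that removes a certain vanishing fraction of the dimensions reduces almost all properties to nearly chance level. We are not aware of an earlier example of such a collapse.

**Problem statement.** Let $P$ be a set of $n$ points in $\mathbb R^d$ in general position, meaning that any $d+1$ or fewer of them are affinely independent. A *property* is a function $a\colon P\to\{-1,1\}$. A *linear classifier* $(u,b)$ outputs $1$ if $u\cdot p\ge b$, and $-1$ otherwise. The projection along orthonormal directions $w_1,\dots,w_r$ maps $p$ to $p-\sum_j(p\cdot w_j)w_j$.

The *accuracy* of a property after projection is the largest fraction of the points that one linear classifier labels correctly from their projections. The classifier is chosen after the projection, separately for each property, so the accuracy is at least $1/2$. Equivalently, we keep $P$ fixed and require $u$ to lie in the subspace $E=\{w_1,\dots,w_r\}^\perp$. This formulation also covers arbitrary affine maps of rank $d-r$. We ask how much accuracy the best projection retains.

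**Contributions and organization.** In Section 2 we first show that a bounded number of directions can be removed while a constant fraction of the properties stays predictable. We then state our main result (Theorem 2). For fixed $\varepsilon$ and infinitely many $d$, it gives a point set on which removing any $d^{1-c\varepsilon}$ dimensions leaves almost all properties with accuracy at most $1/2+\varepsilon$. In Section 3 we use finite geometry to build a space with many sparse vectors. In Section 4, the core of the paper, we show that no noticeably smaller space contains short combinations involving many of them. In Section 5 we turn these vectors into a point set. A routine probabilistic proof is deferred to Appendix A.

## 2 Collateral damage

In this section we state our two results. We start with the positive one, whose proof uses random sampling in the manner of Clarkson and Shor [9].

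**Theorem 1.** *Let $1\le r<d$, and let $P$ be a set of $n\ge 20(r+1)$ points in general position in $\mathbb R^d$. For any collection of strictly linearly separable properties, some projection along $r$ directions leaves at least a $55^{-r-1}/4$ fraction of them with accuracy at least $0.7$.*

*Proof.* Put $t=r+1$. Choose a random $t$-subset $R\subset P$ and project along the directions of its affine hull. Fix a property $\operatorname{sgn} f$, where $f$ is affine and nonzero on $P$. For a generic affine map $g\colon\mathbb R^d\to\mathbb R^t$, the points $g(p)/f(p)$ are in general position. Let $\alpha\cdot z=b$ be the hyperplane through the images of $R$, and let $\lambda$ be the fraction of the other images on its more populated side.

The affine function $\alpha\cdot g-bf$ vanishes on $R$, so it is unchanged by the projection. It has the sign of $f$ on one side of the hyperplane and the opposite sign on the other. Hence the accuracy is at least $0.95\lambda$.

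The convex hull of $20t$ random images has at least one facet, so $1\le 2\binom{20t}{t}\,\mathbb E\lambda^{19t}$. Since $\binom{20t}{t}\le55^t$ and $(3/4)^{19}<1/236$, we get
$$\Pr[\lambda\ge 3/4]\ \ge\ 55^{-t}/2-236^{-t}\ \ge\ 55^{-t}/4 .$$
Averaging over the properties completes the proof. ∎

Our main result shows that no guarantee of this kind holds once $r$ is polynomially large, even though $r/d$ tends to zero.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $0<\varepsilon<1/5$, the following holds for infinitely many $d$. There is a set $P$ of $O(d/\varepsilon^2)$ points in general position in $\mathbb R^d$, with $k\le d^{3/2}$ strictly linearly separable properties $a_1,\dots,a_k$, such that:*

1. *For any two of the properties, each of the four pairs of values is taken by a fraction of $P$ between $1/4-\varepsilon$ and $1/4+\varepsilon$.*
2. *After any projection along $r\ge d^{1-c\varepsilon}$ directions, at most $d^{-c\varepsilon}k$ properties have accuracy above $1/2+\varepsilon$.*
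3. *For every $r$, after any projection along $r$ directions, $a_1$ has accuracy at least $1-r/d-\varepsilon$.*

**Corollary 3.** *For the point sets of Theorem 2 with $d$ large in terms of $\varepsilon$, the following hold.*

- *Any projection that lowers the accuracy of $a_1$ to $1-2\varepsilon$ or less leaves at most $d^{-c\varepsilon}k$ properties with accuracy above $1/2+\varepsilon$.*
- *For every distribution on projections along at least $d^{1-c\varepsilon}$ directions, some property has expected accuracy at most $1/2+2\varepsilon$.*

*Proof.* In the first case, Part 3 gives $r\ge\varepsilon d\ge d^{1-c\varepsilon}$, so Part 2 applies. The second claim follows from Part 2 by averaging over the properties. ∎

Thus even slightly hiding $a_1$ erases nearly everything else. By Part 1, correlation with $a_1$ does not explain this.

The remainder of the paper proves Theorem 2. On our point set, a linear classifier is essentially decided by one random nonzero coordinate of its normal vector. Two classifiers can then be correlated only if their normals have similar supports. We therefore need many sparse vectors whose supports cannot be imitated inside any smaller subspace.

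## 3 Sparse vectors

In this section we construct these vectors. Fix an integer $K\ge1$ and let $q$ be a large prime. In Sections 3 and 4, asymptotic notation refers to $q\to\infty$ with $K$ fixed. Put
$$B=q^{3K+8},\quad \rho=B^{-60},\quad y=B^{35},\quad D=600(3K+8),\quad m=q^D=\rho^{-10},\quad \delta=q^{-1/4}.$$

We call the $m$ elements of $\mathbb F_q^D$ *sites*. Lines and planes are affine unless stated otherwise. A *node* is a point of the projective closure of $\mathbb F_q^D$, that is, a site or a direction. There are at most $2m$ nodes. We write $\overline\Pi$ for the projective closure of a plane $\Pi$.

Let $\mathcal L$ be the set of lines, and let $s=|\mathcal L|=(1+o(1))m^2/q^2$. There are $(1+o(1))m^3/q^6$ planes, each with $q^2$ sites and $q^2+q$ lines. A *corner* $(x,e,e')$ consists of two distinct lines $e,e'$ that meet in the site $x$. Each plane has $q^3(q+1)\le2q^4$ corners.

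We declare each site *live* independently with probability $\rho^{1/q^2}$. A line or plane is live if all its sites are, so a plane is live with probability $\rho$. Let $N$ be the number of live planes.

**Lemma 4.** *With probability $1-o(1)$ the following hold.*

**(R1)** *At most $q^{-1/2}s$ lines are not live, and a $(1+o(1))\rho$ fraction of the planes is live. For every node and every line, at most a $2\rho$ fraction of the planes whose closure contains it is live.*

**(R2)** *Let $F$ assign a Euclidean vector of length at most $1$ to each pair $(x,e)$ with $x\in e$, where $F(x,e)=0$ if $e$ is not live. For a uniformly random corner $(x,e,e')$ of a uniformly random live plane,*
$$\mathbb E\big[F(x,e)\cdot F(x,e')\big]\le 2\,\mathbb E_x\big\|\mathbb E_{e\ni x}F(x,e)\big\|^2+\rho .$$
*The averages on the right are over all sites and all lines through them.*

**(R3)** *There is no set of at most $2y$ ordered pairs of nodes that contains $2000y$ triples as follows. In each triple, the three first nodes span the closure of a live plane, and so do the three second nodes. Together these $4000y$ planes cover at least $3600yq^2$ sites.*

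The proof is in Appendix A. We fix a choice of live sites that satisfies (R1)–(R3). A node lies in the closure of at most a $q^2/m$ fraction of all planes, and a line lies in at most a $q^4/m^2$ fraction. Hence (R1) gives $N=(1+o(1))\rho m^3/q^6$, and
$$\begin{gathered}\text{each node lies in the closure of at most }3q^2N/m\text{ live planes},\\ \text{any two distinct sites lie in at most }3q^4N/m^2\text{ live planes}.\end{gathered}\tag{1}$$

Assign distinct real numbers to the directions, and let $\alpha_e$ be the number assigned to the direction of the line $e$. For a plane $\Pi$, define $v_\Pi\in\mathbb R^{\mathcal L}$ by $v_\Pi(e)=0$ for $e\not\subset\Pi$ and
$$v_\Pi(e)=\prod_{\alpha}(\alpha_e-\alpha)^{-1}\quad\text{for }e\subset\Pi,$$
where $\alpha$ ranges over the numbers of the other $q$ directions of $\Pi$. Let $V$ be the span of the vectors $v_\Pi$ with $\Pi$ live. As in a Tanner code [20], these vectors satisfy local constraints.

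**Observation 5.** *Let $u$ be a linear combination of vectors $v_\Pi$, live or not, and let $x$ be a site. The support of $u$ contains either no line through $x$ or at least $q+1$ of them. If they all lie in a plane $\Pi\ni x$, then $u$ is a multiple of $v_\Pi$ on the lines through $x$.*

Indeed, Lagrange interpolation gives $\sum_{e\ni x}u(e)\alpha_e^{\,j}=0$ for $0\le j<q$, and any $q$ columns of this Vandermonde system are independent.

Next we show that $V$ has no unexpected sparse vectors. The counting in the proof is Wolff's hairbrush argument [21].

**Lemma 6.** *Every $u\in V$ with at most $Kq^2/2$ nonzero entries is a linear combination of at most $K$ vectors $v_\Pi$ with $\Pi$ live.*

*Proof.* Let $Y$ be the set of sites covered by the lines of the support. By Observation 5, $|Y|\le Kq^2/2$. Call a plane *rich* if it contains at least $q^2/2$ sites of $Y$. Any $K+1$ rich planes would cover at least $(K+1)q^2/2-O(q)$ sites of $Y$. So there are at most $K$ rich planes.

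We claim that every line $e$ of the support lies in a rich plane. At least $q^2$ other lines of the support meet $e$. Each lies in one plane through $e$, and these planes are disjoint outside $e$. Any $j\le q$ such lines in one plane cover at least $j(q-1)-\binom j2\ge j(q-1)/2$ sites outside $e$. If no plane contained $q$ of them, we would get $|Y|\ge q^2(q-1)/2$, which is too large. A plane that contains $q$ of them has at least $q(q-1)/2+q$ sites of $Y$, so it is rich.

Call a site of a rich plane $\Pi$ *private* if it lies in no other rich plane. By Observation 5, $u$ is a multiple of $v_\Pi$ on the lines through a private site. Two private sites of $\Pi$ are joined by a line of $\Pi$, so they have the same multiplier $c_\Pi$.

The vector $u'=u-\sum_\Pi c_\Pi v_\Pi$ vanishes on all lines through private sites, and on all lines that lie in no rich plane. Its support therefore covers at most $\binom K2q$ sites. By Observation 5, a nonempty support would cover at least $q^2$ sites. Hence $u'=0$.

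Finally, if $c_\Pi\ne0$, then $u$ is nonzero on all but at most $K$ lines of $\Pi$. These lines cover $\Pi$, and they are live because $u\in V$. So $\Pi$ is live. ∎

## 4 Short relations

In this section we study which short combinations a subspace $E\subseteq\mathbb R^{\mathcal L}$ can contain. A live plane $\Pi$ is *tied to $E$* if
$$v_\Pi\in E+\operatorname{span}(v_{\Pi_1},\dots,v_{\Pi_j})$$
for some $0\le j\le K$ live planes $\Pi_1,\dots,\Pi_j$ different from $\Pi$. We call these planes the *partners* of $\Pi$.

If all planes were live, almost all of them would be tied to a subspace of dimension about $s/2$, since the vectors $v_\Pi+v_{-\Pi}$ are invariant under $x\mapsto-x$. The random choice of live sites destroys this symmetry. The difficulty is to rule out every other way of tying planes, with arbitrary real coefficients. We use the following rank bound, which sharpens one of Barak et al. [3].

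**Fact 7** (Dvir, Saraf, and Wigderson [10, Corollary 1.4]). *Suppose that a real matrix with $\nu$ columns has at most $a$ nonzero entries in each row and at least $b$ in each column, and that the supports of any two columns share at most one row. Then its rank is at least $\nu\,(1-a(a-1)/b)$.*

**Theorem 8.** *If $\dim E\le(1-\delta)s$, then fewer than $\delta N$ live planes are tied to $E$.*

The proof is by contradiction and has four steps.

1. We make sure that no node occurs in too many partners.
2. We show that many lines have a short list of nodes that constrains the partners of the planes through them. Otherwise $E$ would be too large.
3. We turn these lists into lists for sites, which give an approximate symmetry of the live planes.
4. We sample a small piece of this symmetry and contradict (R3).

*Proof.* Suppose that at least $\delta N$ planes are tied to $E$, and fix partners for each. From now on "tied" refers to this fixed family.

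**Step 1: Spreading the partners.** Call a node *heavy* if it lies in the closure of a partner of more than $q\rho N$ tied planes. There are $O(q/\rho)$ heavy nodes. By (1), only $O(q^3N/(\rho m))=O(s/q)$ live planes have a heavy node in their closure. We add their vectors to $E$ and remove them from all lists of partners. This gives a space $E_1$ with $\dim E_1\le\dim E+O(s/q)$, to which all our planes are still tied. Now
$$\text{each node lies in the closure of a partner of at most }q\rho N\text{ tied planes}.\tag{2}$$

**Step 2: Lists for lines.** For each line $e$, choose a maximal family $\mathcal F_e$ of tied planes containing $e$ such that the closures of partners of different members never share a projective line. Put $\kappa=q^{3K+5}$. Call $e$ *loose* if $|\mathcal F_e|\ge\kappa$, and *bound* otherwise. We claim that
$$\text{at least }\delta s/2\text{ live lines are bound}.\tag{3}$$

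The idea, which goes back to Katz and Trevisan [15], is to add a few random coordinate vectors to $E_1$ so that many relations lose all their partners. We choose these coordinates along hyperplanes, so that a whole plane is captured with a reasonable probability.

Let $h=\lceil q^{3/2}\rceil$. For $j\le K$ and $i\le h$, let $H_{j,i}$ be the zero set of an independent, uniformly random linear form in homogeneous coordinates. It contains a given projective flat of dimension $t$ with probability $q^{-t-1}$. Obtain $E_2$ from $E_1$ by adding the unit vectors of all lines that lie in some $H_{j,i}$. The expected number of added vectors is at most $Khs/q^2=O(q^{-1/2}s)$.

For a tied plane $\Pi$ with partners $\Pi_1,\Pi_2,\dots$, put
$$Z_\Pi=\prod_j\Big(\frac{q^3}{h}\,\big|\{i:\Pi_j\subset H_{j,i}\}\big|\Big).$$
Then $0\le Z_\Pi\le q^{3K}$ and $\mathbb EZ_\Pi=1$. If $Z_\Pi>0$, then $E_2$ contains the vectors of all partners, and hence $v_\Pi\in E_2$.

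Two projective planes without a common line span a flat of dimension at least $4$. So for distinct $\Pi,\Sigma\in\mathcal F_e$, each index $j$ contributes to $\mathbb E[Z_\Pi Z_\Sigma]$ a factor of at most
$$\frac{q^6}{h^2}\big(h^2q^{-6}+hq^{-5}\big)=1+\frac qh .$$
For a loose line $e$, the average of $Z_\Pi$ over $\mathcal F_e$ therefore has variance at most $q^{3K}/\kappa+(1+q/h)^K-1=O(q^{-1/2})$. By Chebyshev's inequality, it is at least $1/2$ with probability $1-O(q^{-1/2})$. In that case we call $e$ *successful*. A successful line lies in at least $\kappa/(2q^{3K})=q^5/2$ planes $\Pi$ with $v_\Pi\in E_2$.

Fix an outcome in which the added vectors and the unsuccessful loose lines together number $O(q^{-1/2}s)$. Form the matrix whose rows are the vectors $v_\Pi\in E_2$, restricted to the successful lines. Two lines lie in at most one plane, so Fact 7 applies with $a=q^2+q$ and $b=q^5/2$. It shows that at most $\dim E_2+O(s/q)$ lines are successful. Hence at most $\dim E+O(q^{-1/2}s)$ lines are loose. Together with (R1), this proves (3).

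For a bound line $e$, let $M(e)$ be the set of nodes in the closures of all partners of members of $\mathcal F_e$. For a loose line, let $M(e)=\emptyset$. Then $|M(e)|\le\kappa K(q^2+q+1)\le B$, and $M(e)$ is empty if $e$ is not live. The maximality of $\mathcal F_e$ gives:
$$\begin{gathered}\text{if }e\text{ is bound, }\Pi\supset e\text{ is tied, and }\Pi\notin\mathcal F_e,\text{ then for some partner }\Pi'\text{ of }\Pi\\ \text{the set }\overline{\Pi'}\cap M(e)\text{ contains a projective line}.\end{gathered}\tag{4}$$

**Step 3: Lists for sites.** For a site $x$, let $M(x)$ be the set of nodes that lie in $M(e)$ for at least a $B^{-2}$ fraction of the lines $e\ni x$. Let $M_0$ be the set of nodes that lie in $M(x)$ for at least $B^{-4}m$ sites $x$. Then $|M(x)|\le B^3$ and $|M_0|\le B^7$. We show that all but $o(\delta N)$ tied planes $\Pi$ satisfy the following conditions.

- (a) $\Pi$ contains at least $\delta q^2/4$ bound lines.
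- (b) $M(e)\cap M(e')\subseteq M(x)$ for every corner $(x,e,e')$ of $\Pi$.
- (c) $M(x)\cap M(x')\subseteq M_0$ for all distinct sites $x,x'\in\Pi$.
- (d) No partner of $\Pi$ has a node of $M_0$ in its closure, and $\Pi\notin\mathcal F_e$ for every bound line $e$.

For (a), let $\beta\ge\delta/2$ be the fraction of the live lines that are bound. Let $f(e)$ be $1-\beta$ on live bound lines, $-\beta$ on live loose lines, and $0$ elsewhere. Put $g(x)=\mathbb E_{e\ni x}f(e)$. Both $f$ and $g$ have mean zero. Two distinct sites of a random line form a uniformly random pair of distinct sites, so $\mathbb E_e(\mathbb E_{x\in e}g(x))^2\le\mathbb Eg^2/q$. Thus
$$\mathbb Eg^2=\mathbb E_e\big[f(e)\,\mathbb E_{x\in e}g(x)\big]\le(\mathbb Eg^2/q)^{1/2},$$
which gives $\mathbb Eg^2\le1/q$.

Two random lines of a plane are equal or parallel with probability $1/(q+1)$, and otherwise they form a random corner. By (R2), the average of $f$ over the lines of a random live plane has second moment $O(1/q)$. This average is below $-\beta/2$ for only $O(N/(q\delta^2))=o(\delta N)$ planes, and all other live planes satisfy (a).

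For (b), let $F(x,e)$ be $B^{-1/2}$ times the indicator vector of $M(e)\setminus M(x)$. The definition of $M(x)$ gives $\|\mathbb E_{e\ni x}F(x,e)\|^2\le B^{-2}$. By (R2), the expected size of $(M(e)\cap M(e'))\setminus M(x)$ is at most $B(2B^{-2}+\rho)\le3/B$. So (b) fails for at most $6q^4N/B$ planes.

For (c), there are at most $mB^3\cdot B^{-4}m$ choices of $(x,x',z)$ with $z\in(M(x)\cap M(x'))\setminus M_0$. By (1), condition (c) fails for at most $3q^4N/B$ planes. By (2), condition (d) fails for at most $B^7q\rho N+\kappa s$ planes. All these bounds are $o(\delta N)$.

Now let $\Pi$ be a tied plane that satisfies (a)–(d). By (4), it has one partner $\Pi'$ such that $\overline{\Pi'}\cap M(e)$ contains a projective line for at least $\delta q^2/(4K)>3q+1$ lines $e\subset\Pi$. Choose two nonparallel lines $e_1,e_2$ among them. Then choose a third, $e_3$, that is parallel to neither and misses $e_1\cap e_2$. These lines form a triangle; let $x_i$ be its vertex opposite $e_i$.

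Let $\ell_i\subseteq\overline{\Pi'}\cap M(e_i)$ be projective lines. A node on all three would lie in $M(x_1)\cap M(x_2)$ by (b), hence in $M_0$ by (c), contradicting (d). So $\ell_1,\ell_2,\ell_3$ also form a triangle. By (b) and (d), its vertex $z_i$ opposite $\ell_i$ lies in $M(x_i)\setminus M_0$.

To summarize, put
$$U=\{(x,z): z\in M(x)\setminus M_0\},\qquad |U|\le mB^3 .$$
For at least $\delta N/2$ tied planes $\Pi$ we have found a triple $\{(x_1,z_1),(x_2,z_2),(x_3,z_3)\}\subseteq U$. Its first nodes span $\overline\Pi$, and its second nodes span the closure of a partner $\Pi'\ne\Pi$. Different planes $\Pi$ give different triples.

**Step 4: Sampling.** Regard the triples as a hypergraph on $U$. Repeatedly delete a vertex of degree less than $\Delta=\delta N/(4mB^3)$, together with its triples. The number $G$ of remaining triples satisfies $\delta N/4\le G\le N$. By (1), the remaining degrees lie between $\Delta$ and $3q^2N/m$, and two vertices share at most $3q^4N/m^2$ triples.

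Select each remaining vertex $\omega$ independently with probability $\pi_\omega=y\deg(\omega)/(3G)$. These numbers sum to $y$, and they lie between $\pi=y\delta/(12mB^3)$ and $1$. Put $\tau=4000y/G$. Then
$$\tau N=O(y/\delta),\qquad \tau/\pi^3=O\big(q^7B^9/(\rho y^2)\big)=O(q^7/B)<1 .$$
If all three vertices of a triple are selected, we *keep* the triple independently with probability $\tau/\prod\pi_\omega$, where the product is over its vertices. Overall, each triple is kept with probability $\tau$.

Condition on keeping the triple with planes $\Pi,\Pi'$, and put $R=\overline\Pi\cup\overline{\Pi'}$. This set has at most $3q^2$ nodes. Another triple, with planes $\Sigma,\Sigma'$, is now kept with probability $\tau/\prod\pi_\omega$, where the product is over the shared vertices. We bound the expected numbers of kept triples of four kinds.

1. *Triples sharing two vertices.* Their expected number is $O(q^4N\tau/(m^2\pi^2))=O(q^5B^6/y)=o(1)$.

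2. *Triples sharing exactly one vertex $\omega$.* Each is kept with probability $12000/\deg(\omega)$, so their expected number is at most $36000$.

3. *Triples of the second kind with $\{\Sigma,\Sigma'\}\cap\{\Pi,\Pi'\}\neq\emptyset$.* At most one has $\Sigma\in\{\Pi,\Pi'\}$. The others have a vertex $(x,z)\ne\omega$ with $z\in R$. Since $z\notin M_0$, there are at most $3q^2B^{-4}m$ such vertices. So there are $O(q^6N/(B^4m))$ candidates, each kept with probability $O(1/\Delta)$. Their expected number is $O(q^6/(\delta B))=o(1)$.

4. *Triples sharing no vertex for which $\Sigma$ or $\Sigma'$ meets $R$.* By (1) and (2) there are $O(q^3\rho N)$ candidates. Their expected number is $O(q^3\rho y/\delta)=o(1)$.

With probability $1-o(1)$, there are at most $\sqrt q$ kept triples of the second kind and none of the other kinds. In that case we call our triple *good*. Distinct planes share at most $q$ sites. Hence each plane of a good triple has at least $q^2-(2\sqrt q+1)q\ge0.9q^2$ sites that lie neither in the other plane of that triple nor in a plane of another kept triple.

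The expected number of good triples is $(1-o(1))4000y$. By Chernoff's bound, more than $2y$ vertices are selected with probability at most $e^{-y/3}$. That event contributes at most $m^3e^{-y/3}=o(1)$ to the expectation. So some outcome has at most $2y$ selected vertices and at least $2000y$ good triples. Any $2000y$ of them violate (R3). ∎

## 5 From vectors to point sets

In this section we prove Theorem 2. Put $\gamma=\varepsilon/2$ and $K=\lceil4/\gamma\rceil$. Our points will lie in $V$, which we identify with $\mathbb R^d$ for $d=\dim V$. Every live plane is tied to $V$ without partners, so Theorem 8 gives
$$(1-\delta)s<d\le s .$$
For two sets of lines, write $J(A,A')=|A\cap A'|/|A\cup A'|$.

**Corollary 9.** *Let $E\subseteq V$ with $\dim E\le(1-\delta)s$. Fewer than $\delta N$ live planes $\Pi$ admit a vector $u\in E$ with $J(\operatorname{supp}u,\operatorname{supp}v_\Pi)>\gamma$.*

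*Proof.* Such a vector has at most $(q^2+q)/\gamma\le Kq^2/2$ nonzero entries. By Lemma 6, it is a combination of at most $K$ live plane vectors. Its support contains more than $\gamma q^2>K$ lines of $\Pi$, and any other plane contains at most one of these. So $v_\Pi$ has a nonzero coefficient, and $\Pi$ is tied to $E$. Now apply Theorem 8. ∎

We need a version that tolerates tiny entries. Let $L_\beta(u)=\{e:|u(e)|\ge\beta\}$.

**Lemma 10.** *For every $\beta>0$ there is $\varphi(\beta)\in(0,\beta)$ such that the following holds for all $E\subseteq V$ with $\dim E\le(1-\delta)s$. Fewer than $\delta N$ live planes $\Pi$ admit a vector $u\in E$ such that $\|u\|_\infty\le1$, no entry of $u$ has absolute value in $(\varphi(\beta),\beta)$, and $J(L_\beta(u),\operatorname{supp}v_\Pi)>\gamma$.*

*Proof.* Otherwise there are counterexamples for a sequence of values $\varphi\to0$. Pass to a subsequence on which the set of planes is constant, the sets $L_\beta(u)$ of their vectors are constant, and these vectors converge. The limits lie in $V$ and span at most $(1-\delta)s$ dimensions. Their supports are exactly the sets $L_\beta(u)$. This contradicts Corollary 9. ∎

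**The properties.** Let $k=N+1$, and let $v_2,\dots,v_k$ be the vectors of the live planes. Let $v_1\in V$ be generic, so that its support contains the support of every vector of $V$. In particular, $v_1$ has at least $d$ nonzero entries. Scale all these vectors so that $\|v_i\|_\infty=1$, and put $a_i(p)=\operatorname{sgn}(v_i\cdot p)$.

**The distribution.** Choose $0<\beta_0\le1/s$ smaller than the absolute value of every nonzero entry of every $v_i$. Let $T=\lceil(s+1)/\gamma\rceil$. For $t=1,\dots,T$, put
$$\eta_t=\beta_{t-1}/10,\qquad\beta_t=\min\big(\varphi(\beta_{t-1}),\,\eta_t^{s+1}\big).$$
To draw a point, choose a *scale* $t\in\{1,\dots,T\}$, an ordering $e_1,\dots,e_s$ of $\mathcal L$, signs $\sigma_1,\dots,\sigma_s$, and a vector $\zeta$ in the ball of radius $\beta_T/\sqrt s$ around the origin of $V$. All choices are uniform and independent. Take the vector whose entry at $e_j$ is $\sigma_j\eta_t^j$, project it orthogonally onto $V$, and add $\zeta$. Let $\mu$ be the distribution of the resulting point $p$. It has a density on $V$, and
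$$u\cdot p=\sum_j\sigma_j\eta_t^j\,u(e_j)+u\cdot\zeta\qquad\text{for all }u\in V.\tag{5}$$

We normalize a classifier $(u,b)$ so that $\max(\|u\|_\infty,|b|)=1$. A scale $t$ is *clean* for it if none of the $s+1$ numbers $|u(e)|$ and $|b|$ lies in $(\beta_t,\beta_{t-1})$. At most $s+1\le\gamma T$ scales are not clean.

**Lemma 11.** *On the points of a clean scale $t$, a classifier $(u,b)$ either is constant, or outputs $\sigma_j\operatorname{sgn}u(e_j)$, where $e_j$ is the first line of the ordering that lies in $L_{\beta_{t-1}}(u)$.*

*Proof.* Write $\eta=\eta_t$. By (5), $|u\cdot p|\le3\eta$. If $|b|\ge\beta_{t-1}=10\eta$, then the output is constant.

Otherwise $|b|\le\beta_t$ and $\|u\|_\infty=1$, so $j$ exists. Term $j$ of (5) has absolute value at least $10\eta^{j+1}$. The later terms contribute at most $2\eta^{j+1}$. The sum of the earlier terms, the term $u\cdot\zeta$, and $b$ each contribute at most $\beta_t\le\eta^{j+1}$. Hence term $j$ determines the output. ∎

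*Proof of Theorem 2.* We first prove the three parts for $\mu$, and then take a sample.

Every scale is clean for $(v_i,0)$. By the proof of Lemma 11, $v_i\cdot p$ is never zero, and $a_i$ is decided by the first line in the support of $v_i$. As in Broder's min-hashing [7], two nonempty sets $A,A'$ have the same first element with probability $J(A,A')$. If the first elements differ, then the two outputs are independent fair signs.

*Part 1.* The supports of two plane vectors have $J\le q^{-2}$. The supports of $v_1$ and a plane vector have $J\le2q^2/d$. So each pair of values of two properties has probability $1/4+o(1)$.

*Part 2.* Let $E\subseteq V$ have dimension $d-r$ with $r\ge\delta d$, so that $\dim E\le(1-\delta)s$. For each $i\ge2$, choose any classifier $(u_i,b_i)$ with $u_i\in E$. By Lemma 11, at a clean scale $t$ it agrees with $a_i$ with probability at most
$$\tfrac12+\tfrac12\,J\big(L_{\beta_{t-1}}(u_i),\operatorname{supp}v_i\big).$$
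Call a clean scale *bad for $i$* if this value of $J$ exceeds $\gamma$. By Lemma 10, each scale is bad for fewer than $\delta N$ indices. Hence at most $\delta N/\gamma$ indices have more than $\gamma T$ bad scales. For every other index, at most $2\gamma T$ scales are bad or not clean. Its classifier therefore agrees with $a_i$ with probability at most $1/2+3\gamma/2$.

*Part 3.* Let $E\subseteq V$ have dimension $d-r\ge1$; the case $r=d$ is trivial. Write a basis of $E$ as the rows of a matrix, and choose a set $I$ of $d-r$ columns with the largest absolute determinant. Change the basis so that these columns form the identity matrix. By Cramer's rule, all entries now have absolute value at most $1$. Since $I\subseteq\operatorname{supp}v_1$, there is $u\in E$ with $\|u\|_\infty\le s$ and $u(e)=\operatorname{sgn}v_1(e)$ for all $e\in I$.

If $e_1\in I$, then the first term of (5) equals $\eta_ta_1(p)$. The rest has absolute value at most $3s\eta_t^2<\eta_t$. So $(u,0)$ agrees with $a_1$ with probability at least $(d-r)/s\ge1-r/d-\delta$.

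*Sampling.* For a set system of VC dimension $\nu$, a sample of $O(\nu/\gamma^2)$ independent points estimates the probabilities of all its sets within $\gamma/2$, with probability at least $1/2$ [17]. Boolean combinations of two halfspaces in $\mathbb R^d$ have VC dimension $O(d)$. Let $P$ be such a sample from $\mu$. It has $O(d/\varepsilon^2)$ points and is almost surely in general position. The estimates hold for all classifiers at once. For large $q$ they give Parts 1 and 3. They also show that, after any projection along $r\ge\delta d$ directions, at most $1+\delta N/\gamma$ properties have accuracy above $1/2+2\gamma=1/2+\varepsilon$.

It remains to compare the parameters. Since $d\le q^{2D}$, we have $\delta\le d^{-1/(8D)}$. Since $D=O(1/\varepsilon)$, there is an absolute constant $c>0$ with $c\varepsilon\le1/(9D)$. For large $q$ we then have $\delta d\le d^{1-c\varepsilon}$ and $1+\delta N/\gamma\le d^{-c\varepsilon}k$. Finally, $k\le m^3/q^6\le d^{3/2}$. Letting $q$ run through the large primes gives infinitely many $d$. ∎

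## 6 Conclusion

We asked how much a projection can damage the linear properties of a point set. In the worst case, removing a vanishing fraction of the dimensions damages almost all of them as much as possible, even if the projection is chosen with full knowledge of the properties. So a guarantee that concept erasure spares unknown properties cannot rest only on the fraction of dimensions removed and on near independence from the erased property. It needs a further assumption, such as a margin. Our examples have enormous dimension and extremely small margins, and we do not claim that learned representations resemble them.

Three questions remain open. First, how few directions can cause the collapse? For fixed $\varepsilon$, Theorem 1 shows that a polynomially small fraction of surviving properties requires $r=\Omega(\log d)$, while Theorem 2 uses $r=d^{1-c\varepsilon}$. Second, can the collapse occur with margins that are only polynomially small? Our compactness argument gives no explicit bound on the margins. Third, does it persist when the projection is replaced by an arbitrary nonlinear map to $\mathbb R^{d-r}$?

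## References

1. R. I. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63:161–182, 2006.
2. A. S. Bandeira, D. G. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.
3. B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *Proc. STOC*, 2011.
4. S. Basu Roy Chowdhury et al. Fundamental limits of perfect concept erasure. arXiv:2503.20098, 2025.
5. N. Belrose et al. LEACE: Perfect linear concept erasure in closed form. In *Proc. NeurIPS*, 2023. arXiv:2306.03819.
6. R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
7. A. Z. Broder. On the resemblance and containment of documents. In *Proc. Compression and Complexity of Sequences*, 1997.
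8. F. R. K. Chung, R. L. Graham, and R. M. Wilson. Quasi-random graphs. *Combinatorica*, 9:345–362, 1989.
9. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.
10. Z. Dvir, S. Saraf, and A. Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum of Mathematics, Sigma*, 2:e4, 2014. Numbering as in arXiv:1211.0330.
11. P. Haghighatkhah, A. Fokkens, P. Sommerauer, B. Speckmann, and K. Verbeek. Better hit the nail on the head than beat around the bush: Removing protected attributes with a single projection. In *Proc. EMNLP*, 2022. arXiv:2212.04273.
12. P. Haghighatkhah, W. Meulemans, B. Speckmann, J. Urhausen, and K. Verbeek. Obstructing classification via projection. In *Proc. MFCS*, 2021. arXiv:2105.09047.
13. F. Holstege, S. Ravfogel, and B. Wouters. Preserving task-relevant information under linear concept removal. arXiv:2506.10703, 2025.
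14. P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proc. COLT*, 2020. arXiv:2003.04180.
15. J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *Proc. STOC*, 2000.
16. A. Kumar, C. Tan, and A. Sharma. Probing classifiers are unreliable for concept removal and detection. In *Proc. NeurIPS*, 2022.
17. Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.
18. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.
19. S. Ravfogel, Y. Elazar, H. Gonen, M. Twiton, and Y. Goldberg. Null it out: Guarding protected attributes by iterative nullspace projection. In *Proc. ACL*, 2020.
20. R. M. Tanner. A recursive approach to low complexity codes. *IEEE Transactions on Information Theory*, 27:533–547, 1981.
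21. T. Wolff. Recent work connected with the Kakeya problem. In *Prospects in Mathematics*, pages 129–162. AMS, 1999.

## A Omitted proof

*Proof of Lemma 4.* Write $\theta=\rho^{1/q^2}$, and note that $\theta^q=1-O(\log q/q)$.

**(R1).** A line fails to be live with probability $O(\log q/q)$, so the first claim follows from Markov's inequality.

Let $C$ be the empty set, a node, or a line. Among the planes whose closure contains $C$, let $f_C$ be the fraction in which all sites outside $C$ are live. Then $\mathbb Ef_C=(1+o(1))\rho$. By symmetry, each site outside $C$ lies in at most a $2q^2/m$ fraction of these planes. The bounded differences inequality [18] gives
$$\Pr\big[|f_C-\mathbb Ef_C|>\rho^2\big]\le2\exp\big(-\rho^4m/(2q^4)\big).$$
Since $m=\rho^{-10}$, a union bound over the $O(m^2)$ choices of $C$ proves the other claims.

**(R2).** We count four-cycles, as in [8]. Let $\chi(e)$ indicate that $e$ is live. For lines $e,e'$ through a site $x$, let $\chi(e,e')$ indicate that they are distinct and span a live plane. Put $\rho'=\theta^{(q-1)^2}=(1+o(1))\rho$, and define the symmetric matrix
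$$A_x(e,e')=\chi(e,e')-\rho'\chi(e)\chi(e').$$
Let $\lambda_x$ be its operator norm divided by the number of lines through $x$. Taking the trace of $A_x^4$ gives
$$\lambda_x^4\le\mathbb E_{e_1,\dots,e_4\ni x}\,A_x(e_1,e_2)A_x(e_2,e_3)A_x(e_3,e_4)A_x(e_4,e_1).$$

Suppose that the four directions are linearly independent. The plane of $e_1$ and $e_2$ has $(q-1)^2$ sites outside $e_1\cup e_2$, and these affect only the first factor. Conditioned on all other sites, that factor has mean zero. So the product has mean zero.

The directions are dependent with probability $O(q^3/m)$, and all entries lie in $[-1,1]$. Hence the expectation of $\lambda_x$ is $O((q^3/m)^{1/4})=o(\rho^2)$. By Markov's inequality, $\mathbb E_x\lambda_x\le\rho^2/2$ with probability $1-o(1)$. In that case every admissible $F$ satisfies
$$\mathbb E_x\mathbb E_{e,e'\ni x}\big[\chi(e,e')\,F(x,e)\cdot F(x,e')\big]\le\rho'\,\mathbb E_x\big\|\mathbb E_{e\ni x}F(x,e)\big\|^2+\rho^2/2 .$$
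By (R1), the average of $\chi(e,e')$ is $(1+o(1))\rho$. Dividing by it proves (R2).

**(R3).** There are at most $(2m)^{4y}$ sequences of $2y$ pairs of nodes, with repetition allowed. From each sequence there are at most $(2y)^{6000y}$ ways to choose $2000y$ triples. If the planes spanned by these triples cover at least $3600yq^2$ sites, then they are all live with probability at most $\rho^{3600y}$. So (R3) fails with probability at most
$$\big((2m)^4(2y)^{6000}\rho^{3600}\big)^y=\big(2^{6004}B^{-3600}\big)^y=o(1).\qquad∎$$
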